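# THE MULTIPLICITY OF THE HARD CASE AT SOLUTIONS OF RANDOM DISTRIBUTIONALLY ROBUST PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the approximation scheme of Milz and Ulbrich, a worst-case expected value splits into a trust-region problem and a semidefinite program. The first has several solutions only in the hard case, and the second only if a Hessian matrix is singular. We ask how degenerate the two problems are at an optimal design. Our model has $n$ design variables, $p$ uncertain parameters, affine data with independent Gaussian coefficients, and an isotropic ambiguity set with covariance bound $(s/p)I$. For $p\ll n\ll p^2$, with high probability, the hard case occurs with an eigenvalue whose multiplicity is asymptotic to an explicit constant times $n^{3/5}p^{-1/5}$. If also $s>0$ and $n\ge p^{1+\epsilon}$, the nullity of the Hessian matrix is asymptotic to an explicit constant times $n/p$. We further determine the multiplicity when $n$ is proportional to $p$, outside a window of width $p^{1/2+\epsilon}$ around the onset of the hard case, and both quantities when $n/p^2$ has a limit in $(0,1/4)$. The main tool applies to the support function of any compact convex set. It shows that, under polynomial a priori bounds, an explicit combination of the primal and dual solutions has at most a polynomial multiple of a Gaussian density.

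**Key words.** distributionally robust optimization, trust-region problem, hard case, eigenvalue multiplicity, random semidefinite programs, Kac–Rice formula

**AMS subject classifications.** 90C22, 90C47, 60B20, 60D05

## 1. Introduction

We study the solutions of the distributionally robust optimization problem (DROP)

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\sup_{P\in\mathcal P}\mathbb E_P\big[b(x)^T\xi+\tfrac12\xi^TC(x)\xi\big],\tag{1.1}$$

where $b:\mathbb R^n\to\mathbb R^p$ and $C:\mathbb R^n\to\mathbb S^p$. The set $\mathcal P$ is the ambiguity set of Milz and Ulbrich [14, eq. (1.2)] with isotropic data. For fixed $\Delta>0$ and $s\ge0$, it consists of the distributions on $\mathbb R^p$ with

$$\|\mathbb E_P\xi\|\le\Delta,\qquad \operatorname{Cov}_P[\xi]\preceq\tfrac sp I,\qquad \ln\mathbb E_P\exp\big(y^T(\xi-\mathbb E_P\xi)\big)\le\tfrac s{2p}\|y\|^2\quad\text{for all }y.$$

As observed in [14], we have $F=\psi+\varphi$, where

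$$\psi(x)=\max_{\|d\|\le\Delta}\big\{b(x)^Td+\tfrac12d^TC(x)d\big\},\qquad \varphi(x)=\max_{0\preceq\Sigma\preceq(s/p)I}\tfrac12C(x)\bullet\Sigma\tag{1.2}$$

are the values of a trust-region problem (TRP) and of a semidefinite program (SDP). The choice $s=0$ gives a robust optimization problem.

A vector $d$ with $\|d\|\le\Delta$ solves the TRP if and only if

$$(\lambda I-C(x))d=b(x),\qquad\lambda\ge\max\{0,\lambda_{\max}(C(x))\},\qquad\lambda(\Delta-\|d\|)=0\tag{1.3}$$

for some $\lambda$, and the multiplier $\lambda=\lambda(x)$ is unique [16], [14, Thm. 5.1]. We measure the degeneracy of the two lower level problems by

$$k(x)=\dim N(\lambda(x)I-C(x)),\qquad \ell(x)=\dim N(C(x)).$$

The *hard case* is the case $k(x)\ge1$. The function $\psi$ is differentiable at $x$ if $k(x)=0$, and $\varphi$ is differentiable at $x$ if $\ell(x)=0$, provided the data are smooth.

Milz and Ulbrich construct smoothing functions for $\psi$ and $\varphi$, and their proof of gradient consistency allows for the hard case with any multiplicity. For a fixed design and generic data, however, $k=\ell=0$. This suggests the following question: *how large are $k$ and $\ell$ at the design that the optimizer selects?*

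We answer it for affine Gaussian data and $\epsilon p\le n\le(1/4-\epsilon)p^2$, apart from a window of width $p^{1/2+\epsilon}$ for $k$ and an additive error $O(p^\epsilon)$ for $\ell$; see Theorem 2.1. For example, if $s=0$ and $p\ll n\ll p^2$, then with high probability every minimizer satisfies

$$k(x)\sim\Big(\frac{125}{18\pi^2}\Big)^{1/5}n^{3/5}p^{-1/5}.$$

In the hard case regimes of the theorem, $k$ is also asymptotically the number of scenarios for the mean that are needed to reproduce the optimal value.

Eigenvalues are known to coalesce at solutions of convex eigenvalue problems. Dimension counts bound ranks and multiplicities for generic data by $O(\sqrt n)$; see [1, 17]. For $p\ll n\ll p^2$, our multiplicity is smaller by a factor of order $(n/p^2)^{1/10}$. Amelunxen and Bürgisser [2] express the rank distribution of a Gaussian SDP in standard form through integrals of Mehta type, without deriving asymptotics. Rank-one solutions of random SDP relaxations with few constraints are studied in [7, 20], and a single random TRP is studied in [10].

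The closest results concern the SDP over $p\times p$ correlation matrices with a random cost. Hastings [12] and Aspelmeier and Moore [4] predicted a rank of order $p^{2/5}$; see also [6]. The recent preprint [21] establishes this law, with explicit constants, for the Gaussian orthogonal ensemble (GOE), and treats other orthogonally invariant costs. That problem has exactly $p$ fixed constraints. In the dual of our problem the constraints are random, and their number ranges from order $p$ to order $p^2$. The exponent $2/5$ reappears when $n$ is a sufficiently large multiple of $p$. As far as we know, the law $n^{3/5}p^{-1/5}$, its form near the onset of the hard case, and the law for $\ell$ are new.

Our proof is motivated by the theory of convex programs with Gaussian data, where solutions resemble proximal points of Gaussian vectors [19] and become approximately Gaussian after a multiple of a subgradient is added [15]. We need a version of this principle for arbitrary Borel events, because $k$ and $\ell$ are discontinuous. Theorem 3.1 provides one, at the price of a polynomial factor. It combines a Kac–Rice computation [5] with the Jacobian of the proximal map. This is related to the use of kinematic and Steiner formulas in [2, 13], and to the Kac–Rice analysis of empirical risk minimization in [3].

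**Outline of the paper.** Section 2 states the model and the main theorem. Section 3 proves the Gaussian domination theorem, and section 4 applies it to the lower level problems. Section 5 draws consequences for scenario approximations and for the smoothing scheme of [14]. Section 6 concludes.

**Notation.** We write $\mathbb S^p$ for the symmetric $p\times p$ matrices, $\bullet$ for the Frobenius inner product, $N(A)$ for the null space, and $\|A\|$ for the spectral norm. We set $y_+=\max\{y,0\}$ and apply scalar functions to symmetric matrices spectrally. The semicircle law $\mathrm{sc}$ has density $(2\pi)^{-1}\sqrt{4-y^2}$ on $[-2,2]$. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one. Constants $c>0$ and those implied by $O(\cdot)$ do not depend on $p$.

## 2. The random model and the main result

Let

$$b(x)=b_0+\sum_{i=1}^nx_ib_i,\qquad C(x)=C_0+\sum_{i=1}^nx_iC_i,\tag{2.1}$$

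where all coefficients are independent and $b_i\sim N(0,I/p)$. Each $C_i$ is a GOE matrix, with variances $1/p$ off the diagonal and $2/p$ on it. The scaling $s/p$ of the covariance bound makes $\psi$ and $\varphi$ comparable in size.

The model also covers a linear objective in $z\in\mathbb R^{n+1}$ under the constraint

$$\sup_{P\in\mathcal P}\mathbb E_P\Big[\sum_{i=0}^nz_i\big(b_i^T\xi+\tfrac12\xi^TC_i\xi\big)\Big]\le1.$$

By rotation invariance, the objective may be taken to be $-z_0$. If $\min F>0$, the solutions are then the points $(1,x)/F(x)$ with $x$ a minimizer of $F$.

We put $\alpha=n/p$ and $\beta=2s/(3\pi)$. For $\mu\in(0,1)$, we define

$$G(\mu)=\frac{(1-\mu)^2(1-\mu^2)}{\mu},\qquad A(\mu)=(1-\mu)^3+(\Delta^2+\beta)G(\mu).$$

The function $A$ has a negative derivative and maps $(0,1)$ onto $(0,\infty)$. With $\mu_c=\Delta/\sqrt{1+\Delta^2}$, let

$$\alpha_c=A(\mu_c),\qquad T(\alpha)=G(\mu)\Big(\Delta^2-\frac{\mu^2}{1-\mu^2}\Big)\quad\text{at }\mu=A^{-1}(\alpha).\tag{2.2}$$

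The function $T$ is smooth and has the sign of $\alpha-\alpha_c$. It satisfies $|T(\alpha)|\ge c|\alpha-\alpha_c|$ on compact subsets of $(0,\infty)$, and $T(\alpha)\sim\alpha\Delta^2/(\Delta^2+\beta)$ as $\alpha\to\infty$.

For $\omega\in[0,2]$, we define

$$\mathcal I(\omega)=\int(y-\omega)_+\,d\mathrm{sc},\qquad a(\omega)=\frac{s\,\mathcal I(\omega)}{\Delta^2},$$

$$\mathcal X(\omega)=\frac12\int y\big(\min\{y_+,a(\omega)\}+(y-\omega)_+\big)\,d\mathrm{sc}.$$

The function $\mathcal X$ is continuous and strictly decreasing, with $\mathcal X(0)\ge1/4$ and $\mathcal X(2)=0$.

**Theorem 2.1.** *Fix $\Delta>0$, $s\ge0$ and $\epsilon>0$, and let $\epsilon p\le n\le(1/4-\epsilon)p^2$. With high probability, the DROP (1.1) with data (2.1) has a minimizer, and the following statements hold uniformly over all minimizers $x$.*

1. *If $n\ge\alpha_cp+p^{1/2+\epsilon}$ and $n=o(p^2)$, then*
$$k(x)=(1+o(1))\Big(\frac{125}{18\pi^2}\,T(n/p)^3\,p^2\Big)^{1/5}.$$
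2. *If $n=o(p^2)$, then*
$$\ell(x)=(1+o(1))\,\frac{s}{\pi(\Delta^2+\beta)}\,\frac np+O(p^\epsilon).$$
3. *If $n/p^2\to\chi>0$ and $\omega_\chi=\mathcal X^{-1}(\chi)$, then*
$$k(x)/p\to\mathrm{sc}([\omega_\chi,2]),\qquad\ell(x)/p\to\mathrm{sc}([0,a(\omega_\chi)]).$$
4. *If $n\le\alpha_cp-p^{1/2+\epsilon}$, then $k(x)=0$.*

Part 4 is included to show that the lower bound on $n$ in part 1 is essentially necessary. At that lower bound, the multiplicity already has order $p^{1/10+3\epsilon/5}$.

## 3. Gaussian domination of primal-dual solutions

In this section, $\mathbb H$ is any Euclidean space of dimension $N$, and $K\subset\mathbb H$ is nonempty, compact and convex. Let $J(v)=\max_{w\in K}\langle v,w\rangle$, let $\Pi$ be the projection onto $K$, and let

$$\mathcal G=\{(v,w)\in\mathbb H\times K:\langle v,w\rangle=J(v)\}$$

be the graph of $\partial J$. For $t>0$, we have $(v,w)\in\mathcal G$ if and only if $w=\Pi((v+tw)/t)$. Hence $(v,w)\mapsto v+tw$ is a bi-Lipschitz bijection from $\mathcal G$ onto $\mathbb H$.

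Let $1\le n<N$, $p>0$ and $\alpha=n/p$. Let $g,u_0,\dots,u_n$ be independent $N(0,I/p)$ vectors in $\mathbb H$, and put $u(x)=u_0+\sum_{i=1}^nx_iu_i$. We call $(x,w)$ a *primal-dual solution* if

$$(u(x),w)\in\mathcal G,\qquad\langle u_i,w\rangle=0\quad(1\le i\le n).\tag{3.1}$$

A point $x$ minimizes $J\circ u$ if and only if it belongs to such a pair. To a primal-dual solution with $w\ne0$, we associate

$$\sigma=\sqrt{1+\|x\|^2},\qquad t=\frac{\sqrt\alpha\,\|x\|}{\sigma\|w\|},\qquad h=\frac{u(x)}\sigma+tw.\tag{3.2}$$

The next theorem says that $h$ avoids every event that is sufficiently rare for a Gaussian vector. Uniqueness of solutions is not assumed.

**Theorem 3.1.** *Let $\Omega\subset\mathbb H$ be a Borel set, $\bar\sigma\ge1$, $0<t_1<t_2$ and $L>0$. Consider the event that some primal-dual solution with $w\neq0$, $\sigma\le\bar\sigma$ and $t\le t_2$ violates one of the conditions*

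$$h\in\Omega,\qquad|t\langle h,w\rangle-\alpha|\le L\sqrt{\alpha/p}.\tag{3.3}$$

*Its probability is at most*

$$12n^2\bar\sigma\Big[\ln(t_2/t_1)\big(\mathbb P(g\notin\Omega)+e^{-L^2/4}\big)+t_1\,\mathbb EJ(g)/\alpha\Big].$$

Multiplying the data by $\sqrt p$ reduces the theorem to $p=1$, which we assume for the rest of this section. We denote the standard Gaussian density on $\mathbb H=\mathbb R^N$ by $\gamma$, and the area of the unit sphere in $\mathbb R^n$ by $o_n$.

We parametrize $\mathcal G$ by $y\in\mathbb H$ through $w=\Pi(y)$ and $v=y-w$, and we put $r=\|w\|$. The map $\Pi$ is nonexpansive and is the gradient of a convex function. Thus, for almost every $y$, the derivative $Q=D\Pi(y)$ exists and is symmetric, with eigenvalues $\kappa_1,\dots,\kappa_N\in[0,1]$. Moreover, $Qv=0$, because $\Pi$ is constant on the ray $y+\mathbb R_+v$. We define

$$B(y)=\sum_{|S|=n}\ \prod_{i\in S}\kappa_i\prod_{i\notin S}(1-\kappa_i),$$

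where $S$ ranges over subsets of $\{1,\dots,N\}$. The proof of Theorem 3.1 rests on the following count.

**Lemma 3.2.** *For every Borel function $f\ge0$ on $\mathcal G\times[0,\pi/2)$,*

$$\mathbb E\sum_{(x,w)}f\Big(\frac{u(x)}\sigma,w,\arctan\|x\|\Big)\le\frac{n!\,o_n}{(2\pi)^{n/2}}\int_{\{r>0\}}\int_0^{\pi/2}f(v,w,\theta)\,\frac{\sin^{n-1}\theta}{r^n}\,(1+\vartheta^2)e^{-\vartheta^2/2}\,\gamma(v)B(y)\,d\theta\,dy.$$

*Here the sum runs over the primal-dual solutions with $w\ne0$, and $\vartheta=\langle v,w\rangle\tan\theta/r$.*

*Proof.* Let $U=[u_1,\dots,u_n]$. Through $y=u(x)/\sigma+w$, the primal-dual solutions correspond bijectively to the zeros $(y,x)$ of

$$\Xi=\big(\sigma(x)v(y)-Ux-u_0,\ \ U^Tw(y)\big).$$

*Step 1: the area formula.* Fix $j$, and count only those $y$ for which $j$ is the first index with $w_j(y)\ne0$. Fix all rows of $U$ except the $j$th, which we call $\rho$. On the open set $\{w_j\neq0\}$, the equation $\Xi=0$ determines $(u_0,\rho)$ as a locally Lipschitz function of $(y,x)$. The derivative of $\Xi$ with respect to $(u_0,\rho)$ is block triangular, with determinant $\pm w_j^n$. By the chain rule, the Jacobian of this function is therefore $|w_j|^{-n}\mathcal J$ almost everywhere, where

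$$\mathcal J=\left|\det\begin{bmatrix}\sigma(I-Q)&-\widetilde U\\ \widetilde U^TQ&0\end{bmatrix}\right|,\qquad\widetilde U=U-vx^T/\sigma.$$

In the lower left block we used $Qv=0$.

We apply the area formula [9, sect. 3.3] and integrate over the remaining rows of $U$. Under the constraint $U^Tw=0$, Lebesgue measure on these rows times $|w_j|^{-n}$ equals Lebesgue measure on $(w^\perp)^n$ times $r^{-n}$. After summation over $j$, the left-hand side of the assertion becomes

$$\int_{\{r>0\}}\int_{\mathbb R^n}\int_{(w^\perp)^n}f\,r^{-n}\mathcal J\,\gamma(\sigma v-Ux)\prod_{i=1}^n\gamma(u_i)\,dU\,dx\,dy.\tag{3.4}$$

*Step 2: the determinant.* Let $\widetilde U_S$ consist of the rows indexed by $S$, in an orthonormal eigenbasis of $Q$. A Schur complement and the Cauchy–Binet formula give

$$\mathcal J=\sigma^{N-n}\sum_{|S|=n}\ \prod_{i\in S}\kappa_i\prod_{i\notin S}(1-\kappa_i)\,\det(\widetilde U_S)^2\tag{3.5}$$

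if all $\kappa_i<1$. The general case follows by continuity.

*Step 3: the Gaussian integral.* The innermost integral in (3.4) depends on $x$ only through $\|x\|=\tan\theta$. We may thus take $x=(\tan\theta,0,\dots,0)$ and replace $dx$ by $o_n\tan^{n-1}\theta\cos^{-2}\theta\,d\theta$.

With $u_0=\sigma v-Ux$, we have $v=\cos\theta\,u_0+\sin\theta\,u_1$. Put $g_1=\cos\theta\,u_1-\sin\theta\,u_0$. Then

$$\gamma(u_0)\gamma(u_1)=\gamma(v)\gamma(g_1),\qquad \widetilde U=[\cos\theta\,g_1,u_2,\dots,u_n].$$

As $u_1=\sin\theta\,v+\cos\theta\,g_1$ ranges over $w^\perp$, the vector $g_1$ ranges over the hyperplane $\langle g_1,w/r\rangle=-\vartheta$, and $du_1=\cos^{N-1}\theta\,dg_1$.

The total mass of $\gamma(g_1)\prod_{i\ge2}\gamma(u_i)$ on these $n$ hyperplanes is $(2\pi)^{-n/2}e^{-\vartheta^2/2}$. Under the normalized measure, the columns are independent. The second moment matrix of $g_1$ is at most $(1+\vartheta^2)I$, and those of $u_2,\dots,u_n$ are at most $I$. A determinant is linear in each column, so we can replace the columns one at a time by standard Gaussian vectors. This yields

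$$\mathbb E\det(\widetilde U_S)^2\le\cos^2\theta\,(1+\vartheta^2)\,n!.$$

We insert this bound and (3.5) into (3.4). Since $\sigma=1/\cos\theta$, all powers of $\cos\theta$ cancel, leaving the factor $\sin^{n-1}\theta$. ∎

*Proof of Theorem 3.1.* Let $f_0\ge0$ be a Borel function of $(h,t)$. We apply Lemma 3.2 with $f=\cos\theta\,f_0(v+tw,t)$, where $t=\sqrt n\sin\theta/r$ as in (3.2). For fixed $y$, we change variables from $\theta$ to $t$. This gives

$$\cos\theta\,\sin^{n-1}\theta\;r^{-n}\,d\theta=n^{-n/2}\,t^n\,dt/t.$$

Put $h=v+tw$ and $Z=\vartheta-\sqrt n\cos\theta$. From $t\langle v,w\rangle=\vartheta\sqrt n\cos\theta$ and $t^2r^2=n\sin^2\theta$, we obtain

$$\gamma(v)e^{-\vartheta^2/2}=e^{n/2}\gamma(h)e^{-Z^2/2},\qquad \sqrt n\cos\theta\;Z=t\langle h,w\rangle-n.$$

In particular, $Z^2\ge(t\langle h,w\rangle-n)^2/n$. Furthermore,

$$(1+\vartheta^2)e^{-Z^2/2}\le(3n+2Z^2)e^{-Z^2/2}\le6n\,e^{-Z^2/4}.$$

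Stirling's bounds $n!\le e\,n^{n+1/2}e^{-n}$ and $\Gamma(z)\ge\sqrt{2\pi}\,z^{z-1/2}e^{-z}$ show that

$$n!\,o_n(2\pi)^{-n/2}n^{-n/2}e^{n/2}\le en/\sqrt\pi\le2n.$$

Next, we fix $t$ and change variables from $y$ to $h$. The Jacobian of this bi-Lipschitz map is $\prod_i(1-\kappa_i+t\kappa_i)$. The quotient of $t^nB(y)$ by this Jacobian is the probability that a sum of independent Bernoulli variables with means $t\kappa_i/(1-\kappa_i+t\kappa_i)$ equals $n$. These means are the eigenvalues of the derivative of $h\mapsto t\Pi(h/t)$. If $D_t(h)$ denotes the divergence of that map, Markov's inequality bounds the quotient by $\min\{1,D_t(h)/n\}$. Altogether,

$$\mathbb E\sum_{(x,w)}\frac{f_0(h,t)}\sigma\le12n^2\int_0^\infty\mathbb E\Big[f_0(g,t)\min\Big\{1,\frac{D_t(g)}n\Big\}\exp\Big(-\frac{(t\langle g,\Pi(g/t)\rangle-n)^2}{4n}\Big)\Big]\frac{dt}t.\tag{3.6}$$

Gaussian integration by parts gives $\mathbb ED_t(g)=t\,\mathbb E\langle g,\Pi(g/t)\rangle\le t\,\mathbb EJ(g)$. Hence the indicator of $\{t\le t_1\}$ contributes at most $12n\,t_1\mathbb EJ(g)$ to (3.6).

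Now take the indicator of the set where $t_1<t\le t_2$ and (3.3) fails, with $w=\Pi(h/t)$. It contributes at most $12n^2\ln(t_2/t_1)(\mathbb P(g\notin\Omega)+e^{-L^2/4})$. Since $1/\sigma\ge1/\bar\sigma$ for the solutions under consideration, Markov's inequality completes the proof. ∎

## 4. Degeneracy of the lower level problems

We now assume the hypotheses of Theorem 2.1. Let $\mathbb H=\mathbb R^p\times\mathbb S^p$, with inner product $\langle(b,C),(d,S)\rangle=b^Td+\frac12C\bullet S$. Then $u_i=(b_i,C_i)\sim N(0,I/p)$ and $F=J\circ u$, where

$$K=\operatorname{conv}\{(d,dd^T):\|d\|\le\Delta\}+\{(0,\Sigma):0\preceq\Sigma\preceq(s/p)I\}.$$

### 4.1. Structure of primal-dual solutions

**Lemma 4.1.** *There are constants $c,\bar\sigma>0$ such that, with high probability, $\lambda_{\max}(C(x))\ge c\,\sigma(x)$ for all $x$, the function $F$ has a minimizer, and $\sigma(x)\le\bar\sigma$ for all minimizers.*

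*Proof.* Let $W$ be the set of unit vectors $(0,S)\in\mathbb H$ with $S\succeq0$. Gordon's min-max inequality [11] gives

$$\mathbb E\min_{\|z\|=1}\max_{w\in W}\Big\langle\sum_{i=0}^nz_iu_i,w\Big\rangle\ge\mathbb E\max_{w\in W}\langle g,w\rangle-\sqrt{(n+1)/p}.$$

For a pair $(b,C)$ with $C_+\neq0$, the maximum over $W$ equals $(\frac12\operatorname{tr}C_+^2)^{1/2}$; otherwise it is nonpositive. By the semicircle law and Gaussian concentration, the first term on the right is $(1/2+o(1))\sqrt p$.

Since $n\le(1/4-\epsilon)p^2$, concentration shows that the min-max is at least $c\sqrt p$ with high probability. This implies the bound on $\lambda_{\max}$. Consequently, $F(x)\ge c\Delta^2\sigma(x)/2$ for all $x$. As $F(0)=O(1)$ with high probability, the other assertions follow. ∎

Let $(x,w)$ be a primal-dual solution on the event of Lemma 4.1. Write $u(x)/\sigma=(v,M)$, and let $\lambda=\lambda(x)/\sigma$, which is positive. The vector $w$ is a convex combination of pairs $(d_l,d_ld_l^T)$, where the $d_l$ solve the TRP, plus a pair $(0,\Sigma)$, where $\Sigma$ solves the SDP.

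We fix any such representation. Let $d$ and $R$ be the mean and the covariance matrix of the $d_l$, and put $q=\|d\|^2$. By (1.3),

$$\begin{gathered}w=(d,\;dd^T+R+\Sigma),\qquad(\lambda I-M)d=v,\qquad M\preceq\lambda I,\\ R\succeq0,\qquad(\lambda I-M)R=0,\qquad q+\operatorname{tr}R=\Delta^2.\end{gathered}\tag{4.1}$$

The matrix component of $w$ is positive semidefinite with trace at least $\Delta^2$. Hence $\|w\|\ge\Delta^2/\sqrt{2p}$, and (3.2) gives $t=O(p)$.

We write $h=(\hat b,\hat C)$ and define

$$H=\hat C-t\,dd^T,\qquad a=ts/p,\qquad\omega=\lambda+a,\qquad Y=t(R+\Sigma).$$

**Lemma 4.2.** *Let $t>0$, and let $y_1,\dots,y_p$ be the eigenvalues of $H$. Then*

$$k(x)=\#\{j:y_j\ge\omega\},\qquad\operatorname{rank}R=\#\{j:y_j>\omega\},\qquad\ell(x)=\#\{j:0\le y_j\le a\}.\tag{4.2}$$

*Moreover, $tR=(H-\omega I)_+$, $t\Sigma=\min\{H_+,a\}$, and $((\lambda+t)I-M)d=\hat b$.*

*Proof.* We have $H=M+tR+t\Sigma$. Optimality of $\Sigma$ means that $t\Sigma$ equals $aI$ on the positive eigenspaces of $M$ and vanishes on the negative ones. On $N(M)$, it lies between $0$ and $aI$. The range of $R$ lies in $N(\lambda I-M)$.

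Thus $H$ leaves invariant the four spectral subspaces of $M$ that belong to $(-\infty,0)$, $\{0\}$, $(0,\lambda)$ and $\{\lambda\}$. On them, its eigenvalues lie in $(-\infty,0)$, $[0,a]$, $(a,\omega)$ and $[\omega,\infty)$, respectively. This proves all but the last identity, which follows from $\hat b=v+td$ and (4.1). ∎

### 4.2. Spectral estimates

Let $\zeta=p^{\min\{\epsilon/2,\,1/20\}}$. We define $\Omega$ as the set of pairs $(\hat b,\hat C)$ that satisfy $\|\hat b\|\le2$,

$$\|\hat C\|\le2+\zeta p^{-2/3},\qquad\sup_y\big|\#\{j:\lambda_j(\hat C)\ge y\}-p\,\mathrm{sc}([y,\infty))\big|\le\zeta,\tag{4.3}$$

and, for $i=1,2$ and all $z\ge2+1/\ln p$,

$$\Big|\hat b^T(zI-\hat C)^{-i}\hat b-\int(z-y)^{-i}\,d\mathrm{sc}\Big|\le\zeta p^{-1/2}.\tag{4.4}$$

If $z=\mu+1/\mu$ with $\mu\in(0,1)$, the two integrals equal $\mu$ and $\mu^2/(1-\mu^2)$.

**Lemma 4.3.** *With high probability, every primal-dual solution satisfies*

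$$h\in\Omega,\qquad|t\langle h,w\rangle-\alpha|\le\ln p\,\sqrt{\alpha/p}.\tag{4.5}$$

*Proof.* By the rigidity theorem [8, Thm. 2.2], a GOE matrix violates (4.3) with probability $O(p^{-D})$ for every fixed $D$.

Conditionally on a matrix satisfying (4.3), the quadratic forms in (4.4) are weighted sums of $p$ independent $\chi^2_1$ variables, with weights $O(p^{-1}\ln^2p)$. Their means differ from the integrals by $O(\zeta p^{-1}\ln^2p)$. We apply Bernstein's inequality on a grid of mesh $1/p$ in $[2+1/\ln p,\,p]$. When $\|\hat b\|\le2$, both terms in (4.4) are $O(\ln^3p)$-Lipschitz in $z$, and they are $O(1/p)$ for $z\ge p$. Hence $\mathbb P(g\notin\Omega)=O(p^{-5})$.

Now we apply Theorem 3.1 with $\bar\sigma$ from Lemma 4.1, $t_1=p^{-5}$, $t_2=O(p)$ and $L=\ln p$. Since $n^2\le p^4$, $\alpha\ge\epsilon$ and $\mathbb EJ(g)=O(1)$, the resulting bound tends to zero. ∎

The remainder of the argument is deterministic. We assume (4.1) and (4.5), which forces $t>0$ for large $p$, and we put

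$$\mathcal T=t\operatorname{tr}R=t(\Delta^2-q),\qquad\delta=(2-\omega)_+.$$

Because $H$ is a negative semidefinite rank-one perturbation of $\hat C$, interlacing and (4.3) give

$$\#\{j:y_j\ge y\}=p\,\mathrm{sc}([y,\infty))+O(\zeta),\qquad\max_jy_j\le2+\zeta p^{-2/3},\tag{4.6}$$

uniformly in $y$. The same count holds with a strict inequality.

**Lemma 4.4.** *If $\delta<p^{-3/5}$, then $\mathcal T=O(p^{-1/2})$. Otherwise,*

$$\mathcal T\sim p\,\mathcal I(\omega),\qquad k(x)\sim\operatorname{rank}R\sim p\,\mathrm{sc}([\omega,2]).\tag{4.7}$$

*In both cases,*

$$\delta=O\big((\mathcal T/p)^{2/5}+p^{-3/5}\big)=O\big(p^{-1/4}\mathcal T+p^{-1/2}\big).\tag{4.8}$$

*Proof.* By Lemma 4.2, we have $\mathcal T=\int_\omega^\infty\#\{j:y_j>y\}\,dy$. So (4.6) yields

$$\mathcal T=p\,\mathcal I(\min\{\omega,2\})+O(\zeta\delta+\zeta^2p^{-2/3}).$$

For $\omega\in[0,2]$, the quantities $\mathcal I(\omega)$ and $\mathrm{sc}([\omega,2])$ have the exact orders $\delta^{5/2}$ and $\delta^{3/2}$. As $\delta\to0$,

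$$\mathcal I(\omega)\sim\frac4{15\pi}\delta^{5/2},\qquad\mathrm{sc}([\omega,2])\sim\frac2{3\pi}\delta^{3/2}.\tag{4.9}$$

Since $\zeta\le p^{1/20}$, the error terms are $o(p^{-1/2})$ if $\delta<p^{-3/5}$. If $\delta\ge p^{-3/5}$, then $p\delta^{3/2}\ge p^{1/10}\gg\zeta$, and the error terms are negligible relative to the main terms. This proves everything except the last equality in (4.8). That equality is Young's inequality applied to $(p^{-1/4}\mathcal T)^{2/5}(p^{-1/2})^{3/5}$. ∎

### 4.3. Proof of the main result

*Proof of Theorem 2.1.* By Lemmas 4.1 and 4.3, it suffices to prove the assertions along every sequence of solutions that satisfy (4.1) and (4.5). We may pass to subsequences.

We begin with estimates that hold in all regimes. Lemma 4.2 gives $t\|d\|\le\|\hat b\|\le2$, so $tq\le2\Delta$. It also shows that $Y$ commutes with $H$ and that $0\preceq Y\preceq H_+\preceq3I$ for large $p$. Since $\langle h,w\rangle\le J(h)=O(1)$, the second condition in (4.5) implies $t\ge c\alpha$. Finally,

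$$t\langle h,w\rangle=t\big(\hat b^Td+\tfrac12d^T\hat Cd\big)+\tfrac12H\bullet Y+\tfrac t2d^TYd.\tag{4.10}$$

The first and third terms on the right are $O(1)$. Therefore,

$$\tfrac12H\bullet Y=(1+o(1))\alpha+O(1).\tag{4.11}$$

*The case $n/p^2\to\chi>0$.* Here $cp\le t=O(p)$, so we may assume $t/p\to t_\infty>0$. Then $\mathcal T/p\to t_\infty\Delta^2$. By Lemma 4.4, we may also assume $\omega\to\omega_\infty\in[0,2)$, and we have $\mathcal I(\omega_\infty)=t_\infty\Delta^2$. Thus $a\to a(\omega_\infty)$.

We divide (4.11) by $p$ and use (4.6) together with the formulas for $tR$ and $t\Sigma$. This gives $\mathcal X(\omega_\infty)=\chi$, so $\omega_\infty=\omega_\chi$. Part 3 now follows from (4.2) and (4.6).

*The case $n=o(p^2)$.* We have $H\bullet Y\ge Y\bullet Y\ge\mathcal T^2/p$, so (4.11) implies $\mathcal T=o(p)$. It follows that $t=o(p)$, $a\to0$ and, by (4.8), $\delta\to0$. Define

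$$\varrho=\zeta p^{-1/2}+\delta+a.$$

Then $\varrho\to0$ and $\|Y\|\le\varrho$.

On the range of $R$, the eigenvalues of $H$ are $2+O(\varrho)$. Hence $\frac12H\bullet tR=\mathcal T+O(t\varrho)$. Next, we have $0\le ay_+-y\min\{y_+,a\}\le a^2$ for all $y$, and $\int y_+\,d\mathrm{sc}=4/(3\pi)$. Hence (4.6) gives $\frac12H\bullet t\Sigma=t\beta+O(t\varrho)$. The tolerance in (4.5) is also $O(t\varrho)$. Thus (4.10) becomes

$$\alpha=t\big(\hat b^Td+\tfrac12d^T\hat Cd+\Delta^2-q+\beta\big)+O(t\varrho).\tag{4.12}$$

In particular, $\alpha=t(\Delta^2+\beta+o(1))+O(1)$. By (4.2) and (4.6),

$$\ell(x)=p\,\mathrm{sc}([0,a])+O(\zeta)=(1+o(1))\,ts/\pi+O(\zeta),$$

which proves part 2. If $\alpha\to\infty$, we also obtain $\mathcal T\sim t\Delta^2\sim T(\alpha)$.

*The subcase of bounded $\alpha$.* Now $t$ stays in a compact subset of $(0,\infty)$. Put $z=\lambda+t(1+q)$. Since $\lambda\ge2-\varrho$, we have $z\ge2+c$.

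The number $z$ is also bounded. Indeed, if $k(x)\ge1$, then $\lambda\le\max_jy_j\le3$. If $k(x)=0$, then $\|d\|=\Delta$, and the last identity of Lemma 4.2 together with $M\preceq3I$ gives $\lambda\le3+2/\Delta$. We can therefore write $z=\mu+1/\mu$, with $\mu$ in a compact subset of $(0,1)$.

The same identity reads $(zI-\hat C)d=\hat b-Yd$. Hence $d=(zI-\hat C)^{-1}\hat b+O(\varrho)$, and (4.4) yields

$$q=\frac{\mu^2}{1-\mu^2}+O(\varrho),\qquad\hat b^Td+\tfrac12d^T\hat Cd=\tfrac12(\mu+zq)+O(\varrho)=\frac\mu{1-\mu^2}+O(\varrho).\tag{4.13}$$

By (4.8), we have $\varrho=O(p^{-1/4}\mathcal T+\zeta p^{-1/2})$. We distinguish the two cases of the TRP.

- Suppose $k(x)=0$. Then $\mathcal T=0$ and $q=\Delta^2$, so $\mu=\mu_c+O(\varrho)$. From $t(1+q)=z-\lambda\le z-2+\varrho$, we get $t\le G(\mu_c)+O(\varrho)$. Inserting this and (4.13) into (4.12) gives
$$\alpha\le\alpha_c+O(\zeta p^{-1/2}).\tag{4.14}$$
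- Suppose $k(x)\ge1$. Then $\lambda=2+O(\varrho)$ by (4.2) and (4.6), so $t=G(\mu)+O(\varrho)$. Now (4.12) and (4.13) give $\alpha=A(\mu)+O(\varrho)$. By (2.2),
$$\mathcal T=t(\Delta^2-q)=T(\alpha)+O\big(p^{-1/4}\mathcal T+\zeta p^{-1/2}\big).\tag{4.15}$$

If $\alpha\le\alpha_c-p^{\epsilon-1/2}$, then $T(\alpha)\le-cp^{\epsilon-1/2}$, and (4.15) contradicts $\mathcal T\ge0$. This proves part 4. If $\alpha\ge\alpha_c+p^{\epsilon-1/2}$, then (4.14) is impossible, and (4.15) gives $\mathcal T\sim T(\alpha)$.

*Conclusion of part 1.* Whether $\alpha$ is bounded or tends to infinity, we have shown that $\mathcal T\sim T(\alpha)\gg p^{-1/2}$ and $\delta\to0$. Thus (4.7) and (4.9) apply, and

$$\frac{k(x)^5}{T(\alpha)^3}\sim\Big(\frac2{3\pi}\Big)^5\Big(\frac{15\pi}4\Big)^3p^2=\frac{125}{18\pi^2}\,p^2.\qquad∎$$

## 5. Consequences for scenario approximation and smoothing

The proof shows that, in parts 1 and 3 of Theorem 2.1, $\operatorname{rank}R\sim k(x)$ for every primal-dual solution and every representation (4.1).

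Let $N^*$ be the least cardinality of a set $D\subset\{d:\|d\|\le\Delta\}$ such that restricting the maximum in $\psi$ to $D$ does not change the optimal value of (1.1). We use the decomposition theorem of Sturm and Zhang [18]. It states that if $X\succeq0$ has rank $m$ and $E\bullet X\ge0$, then $X=\sum_{l=1}^mz_lz_l^T$ with $z_l^TEz_l\ge0$ for all $l$.

**Corollary 5.1.** *Under the assumptions of part 1 or part 3 of Theorem 2.1, the following statements hold with high probability for every minimizer $x$.*

1. *We have $N^*\sim k(x)$, and $\psi$ is not differentiable at $x$.*
2. *If $s=0$, then every solution $(d,S)$ of the SDP*
$$\max\big\{b_0^Td+\tfrac12C_0\bullet S:\ b_i^Td+\tfrac12C_i\bullet S=0\ (1\le i\le n),\ S\succeq dd^T,\ \operatorname{tr}S\le\Delta^2\big\}$$
*satisfies $\operatorname{rank}S\sim k(x)$.*

*Proof.* Suppose that $S\succeq dd^T$ and $\operatorname{tr}S\le\Delta^2$. We apply the decomposition theorem to

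$$X=\begin{bmatrix}1&d^T\\ d&S\end{bmatrix},\qquad E=\begin{bmatrix}\Delta^2&0\\0&-I\end{bmatrix}.$$

It represents $(d,S)$ as a convex combination of $1+\operatorname{rank}(S-dd^T)$ pairs $(d_l,d_ld_l^T)$ with $\|d_l\|\le\Delta$.

1. Let $(x,w)$ be a primal-dual solution, and let $D$ consist of the points $d_l$ obtained from $(d,dd^T+R)$. At every $x'$, the restricted objective is at least $\langle u(x'),w\rangle=F(x)$. Hence $N^*\le1+\operatorname{rank}R$.

   Conversely, if a finite set $D$ preserves the optimal value, then $x$ minimizes the restricted objective, which equals $F(x)$ there. Its optimality condition gives a primal-dual solution supported on $D$. For that solution, $\operatorname{rank}R\le|D|-1$. Finally, if $\psi$ were differentiable at $x$, any single solution of the TRP would give a primal-dual solution with $R=0$.

2. The feasible set is $\{w\in K:\langle u_i,w\rangle=0,\ 1\le i\le n\}$. On it, $\langle u_0,w\rangle=\langle u(x),w\rangle\le F(x)$, and equality is attained. Thus every optimal $w$ forms a primal-dual solution with $x$, and $S=dd^T+R$. ∎

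The smoothing function of $\psi$ in [14, eq. (5.54)] can be written, for $\nu,\eta>0$, as

$$\tilde\psi(x;\nu,\eta)=\max_{\|d\|^2+r_1^2+r_2^2\le\Delta^2}\Big\{b(x)^Td+\tfrac12d^TC(x)d+\sqrt{2\nu}\,(r_1+r_2)+\tfrac12r_2^2\,\eta\ln\operatorname{tr}e^{C(x)/\eta}\Big\}.$$

Milz and Ulbrich prove that $0\le\tilde\psi-\psi\le2\sqrt{2\nu}\,\Delta+\frac12\Delta^2\eta\ln p$; see [14, Thm. 5.9]. We show that both terms have the correct order for the optimal value of a typical instance.

**Corollary 5.2.** *Let $(\alpha_c+\epsilon)p\le n\le(1/4-\epsilon)p^2$. There is a constant $c>0$ such that, with high probability,*

$$\inf_x\big\{\varphi(x)+\tilde\psi(x;\nu,\eta)\big\}-\min_xF(x)\ge c\,(\sqrt\nu+\eta\ln p)\qquad\text{for all }\nu,\eta>0.$$

*Proof.* Take a primal-dual solution $(x,w)$. The proof of Theorem 2.1 gives $\mathcal T\ge c$ and $\operatorname{tr}R=\mathcal T/t\ge c$. By (4.6) and (4.8), the matrix $\bar R=R/\operatorname{tr}R$ satisfies

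$$\|\bar R\|\le(\delta+\zeta p^{-2/3})/\mathcal T=O(p^{-2/5}).$$

For every symmetric matrix $C$, the Gibbs variational principle yields

$$\eta\ln\operatorname{tr}e^{C/\eta}\ge C\bullet\bar R-\eta\operatorname{tr}(\bar R\ln\bar R)\ge C\bullet\bar R+\eta\ln(1/\|\bar R\|).$$

In the definition of $\tilde\psi$, we choose $d$ from (4.1), $r_1=0$ and $r_2^2=\operatorname{tr}R$. For every $x'$, we obtain

$$\varphi(x')+\tilde\psi(x';\nu,\eta)\ge\langle u(x'),w\rangle+\sqrt{2\nu\operatorname{tr}R}+\tfrac\eta2\operatorname{tr}R\,\ln(1/\|\bar R\|).$$

Since $\langle u(x'),w\rangle=\min F$, the assertion follows. ∎

## 6. Conclusion and outlook

For affine Gaussian data and isotropic ambiguity sets, optimizing the design makes the lower level problems of [14] degenerate to a predictable extent. When $p^{1+\epsilon}\le n\ll p^2$ and $s>0$, the TRP acquires a multiplicity of order $n^{3/5}p^{-1/5}$, and the SDP acquires a nullity of order $n/p$. Theorem 3.1 reduces both questions to counting eigenvalues of a rank-one perturbation of a matrix that obeys the GOE rigidity estimates. That theorem holds for any compact convex set, so it can also be used to study the optimal faces of other convex programs with Gaussian constraints.

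We have not determined $k$ inside the window $|n-\alpha_cp|<p^{1/2+\epsilon}$, nor the distribution of $\ell$ when $n$ is proportional to $p$. Non-Gaussian coefficients and nonlinear dependence on the design also remain open.

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program., 77 (1997), pp. 111–128.

[2] D. Amelunxen and P. Bürgisser, *Intrinsic volumes of symmetric cones and applications in convex programming*, Math. Program., 149 (2015), pp. 105–130.

[3] K. Asgari, A. Montanari, and B. Saeed, *Local minima of the empirical risk in high dimension: General theorems and convex examples*, arXiv:2502.01953, 2025.

[4] T. Aspelmeier and M. A. Moore, *Generalized Bose–Einstein phase transition in large-$m$ component spin glasses*, Phys. Rev. Lett., 92 (2004), 077201.

[5] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, NJ, 2009.

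[6] A. Bhardwaj and V. Narayanan, *Optimal solution ranks in the Max-Cut semidefinite relaxation*, arXiv:2610.34324, 2026.

[7] S. Burer and Y. Ye, *Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs*, Math. Program., 181 (2020), pp. 1–17.

[8] L. Erdős, H.-T. Yau, and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Adv. Math., 229 (2012), pp. 1435–1515.

[9] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, FL, 1992.

[10] Y. V. Fyodorov and P. Le Doussal, *Topology trivialization and large deviations for the minimum in the simplest random optimization*, J. Stat. Phys., 154 (2014), pp. 466–490.

[11] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, Berlin, 1988, pp. 84–106.

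[12] M. B. Hastings, *Ground state and spin-glass phase of the large-$N$ infinite-range spin glass via supersymmetry*, J. Stat. Phys., 99 (2000), pp. 171–217.

[13] M. B. McCoy and J. A. Tropp, *From Steiner formulas for cones to concentration of intrinsic volumes*, Discrete Comput. Geom., 51 (2014), pp. 926–963.

[14] J. Milz and M. Ulbrich, *An approximation scheme for distributionally robust nonlinear optimization*, SIAM J. Optim., 30 (2020), pp. 1996–2025.

[15] L. Miolane and A. Montanari, *The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning*, Ann. Statist., 49 (2021), pp. 2313–2335.

[16] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[17] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

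[18] J. F. Sturm and S. Zhang, *On cones of nonnegative quadratic functions*, Math. Oper. Res., 28 (2003), pp. 246–267.

[19] C. Thrampoulidis, S. Oymak, and B. Hassibi, *Regularized linear regression: A precise analysis of the estimation error*, in Proceedings of the 28th Conference on Learning Theory, 2015, pp. 1683–1709.

[20] A. L. Wang and F. Kılınç-Karzan, *A geometric view of SDP exactness in QCQPs and its applications*, arXiv:2011.07155, 2020.

[21] *Optimal rank and stability of random semidefinite programs*, preprint, arXiv:2612.48601.
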